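\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\FF{\mathbb F}
\newcommand\RR{\mathbb R}
\newcommand\QQ{\mathbb Q}
\newcommand\WW{\mathbb W}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cF{\mathcal F}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cP{\mathcal P}

\title{Optimal contract design without compactness: generic existence of non-randomized contracts and application to brokerage fees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the existence of non-randomized optimal contracts in Brownian models where the agent controls the drift and may observe more than the principal. Alvarez and Nadtochiy proved existence for linear control, objectives of a special form, and a compact set of continuous contracts. We allow nonlinear control, running costs, and any set of measurable contracts that is closed in probability. Under integrability, semicontinuity and single-crossing assumptions, a unique optimal contract exists for every bounded continuous perturbation of the principal's objective (for example, of the endowment of a strictly risk-averse principal) outside a $\sigma$-porous set. This set can be non-empty. No perturbation is needed if the control problem is convex and the contracts are compact in probability, nor in a class of models with unconstrained drift. Finally, we find the optimal unrestricted fee in the brokerage model of Alvarez and Nadtochiy in closed form.
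\end{abstract}

\section{Introduction}

An optimal contract problem is a game between a leader and a follower. The leader (the principal) commits to a payment, which is a function of the states she observes. The follower (the agent) responds with an action that changes the distribution of the states, and the principal looks for the payment whose consequences are best for her. In continuous time, the usual approach of \cite{HM}, \cite{San}, \cite{CPT} turns this game into a control problem in which the principal steers the volatility of the agent's continuation value. This reduction does not by itself produce an optimal contract. It is also much harder to use when the agent observes a signal on which the payment may not depend.

The general existence results are of two kinds. Those of the first kind let the contract depend on additional randomness: see \cite{KRS} for one-period models and \cite{KP} for continuous time. Those of the second kind restrict the contracts to a compact set. The work closest to ours, by Alvarez and Nadtochiy \cite{AN}, is of the second kind. It allows for private signals and shows, under integrability and concavity assumptions, that a non-randomized optimal contract exists if
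\begin{itemize}
\item[(i)] the agent chooses the drift subject to linear constraints,
\item[(ii)] the action enters the objectives only through its Girsanov density, and
\item[(iii)] the contracts form a closed, pointwise bounded family of path functionals, equicontinuous on compact sets.
\end{itemize}
Condition (iii) excludes, for instance, the set of all limited-liability contracts. Without it, non-randomized optimal contracts are known to exist in models with more structure. Examples are the mean field model with convexity conditions in \cite{Dj}, the models with a risk-neutral agent or exponential utilities in \cite{HT}, and the discrete-time models with finitely many outcomes in \cite{EN}.

The main result of the present paper, Theorem \ref{th:generic}, needs neither randomization nor any of (i)--(iii). Its set of contracts only has to be closed in probability, so that informational and liability constraints are covered. We perturb the principal's objective by a bounded continuous function $h$ of the path; the basic example is a change in the endowment of a strictly risk-averse principal. Under a standing integrability and semicontinuity assumption (Assumption \ref{ass:1}) and a single-crossing condition (Assumption \ref{ass:3}.a), the following holds for all $h$ outside a $\sigma$-porous set: an optimal contract exists, it is unique, and every maximizing sequence converges to it. The agent's problem need not be convex. A variant (Assumption \ref{ass:3}.b) gives existence for a generic endowment of a risk-neutral principal, when the set of contracts is convex in the agent's utility units. We are not aware of earlier results of this type.

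A generic statement does not decide whether a given model has a solution, and under our assumptions some models have none (Proposition \ref{pr:counter}). We therefore add two results that need no perturbation; both use the standing assumption. Theorem \ref{th:compact} replaces (iii) by compactness in probability, and (i)--(ii) by a convexity condition. It contains the existence result of \cite{AN} in the strong formulation, and Proposition \ref{pr:counter} shows that its compactness condition is sharp. Theorem \ref{th:free} keeps (ii) and assumes that the drift is unconstrained. It gives existence among all contracts that depend on the public coordinates and take values in a given closed interval, with no concavity assumption.

\smallskip

Let us explain what takes the place of compactness. A maximizing sequence of contracts may oscillate, and the agent can exploit the oscillations, so that weak limits are of little use. Instead, we show that, for generic $h$, the derivative of the principal's objective with respect to $h$ converges strongly along every maximizing sequence. The idea of solving perturbed problems through generic differentiability is due to Ekeland and Lebourg \cite{EL} (see also \cite{St}), and our porosity argument adapts that of Preiss and Zaj\'i\v{c}ek \cite{PZ}. The derivative is only one function of two unknowns, the payment and the density chosen by the agent, and it is increasing in both. Hence the two can oscillate only in opposite directions. On the other hand, the agent's optimality forces them to move together on average, so they cannot oscillate at all. This step is a nonlinear form of Minty's parametrization of monotone graphs \cite{Mi}, which is used in \cite{ASZ} for learning contracts with finitely many outcomes.

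The motivating application in \cite{AN} is the fee that a broker should charge a client who trades on a private signal. That paper proves existence within compact families of continuous fees and leaves the form of the optimal fee open. We show that, when fees are unrestricted, it is optimal to charge a constant plus a fixed share of the realized trading profit. For bounded fees, existence results follow from the general theory. A brokerage model with symmetric information is solved in \cite{ANW}.

\smallskip

Section \ref{se:strong} describes the model and the standing assumption. Section \ref{se:relax} studies the limits of maximizing sequences and treats the sets of contracts that are compact in probability. Section \ref{se:main} removes compactness: it contains the main theorem, the result for unconstrained drift, and the counterexample. Section \ref{se:broker} is devoted to brokerage fees. A technical lemma is proved in the Appendix.

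\section{Strong formulation of the contracting problem}\label{se:strong}

Let $\Omega=C([0,T],\RR^k)$, with the Wiener measure $\WW$, the canonical process $X$ and its completed filtration $\FF=(\cF_t)$. The symbols $\EE$ and $\|\cdot\|_1$, as well as convergence in probability, refer to $\WW$.

The agent's actions are described by closed random sets $\Gamma_t\subset\RR^d$, a drift $\lambda_t(\gamma)\in\RR^k$, and running costs $c^a_t(\gamma),c^p_t(\gamma)\in[0,\infty)$ of the agent and of the principal. These functions and the graph of $\Gamma$ are measurable with respect to the product of the progressive $\sigma$-algebra and $\mathcal B(\RR^d)$. For each time and path, we assume that $c^a_t,c^p_t$ are lower semicontinuous, that $\lambda_t$ is continuous, and that the sets $\{\gamma\in\Gamma_t:|\lambda_t(\gamma)|\le r\}$, $r>0$, are compact. The last condition holds if $\Gamma_t$ is compact or if $\lambda_t(\gamma)=\gamma$.

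\begin{definition}
The set $\cA$ of admissible controls consists of the progressively measurable processes $\alpha$ with the following properties: $\alpha_t\in\Gamma_t$ holds $dt\otimes\WW$-a.e., the drift $\nu_t:=\lambda_t(\alpha_t)$ satisfies $\int_0^T|\nu_t|^2dt<\infty$ a.s., and
\[
M^\alpha:=\exp\Big(\int_0^T\nu_t^\top dX_t-\frac12\int_0^T|\nu_t|^2dt\Big)
\]
satisfies $\EE M^\alpha=1$ and $\EE[M^\alpha\log M^\alpha]<\infty$.
\end{definition}

By Girsanov's theorem, $X$ has the drift $\nu$ under $M^\alpha d\WW$.

\begin{definition}
Let $I\subset\RR$ be a closed interval, possibly unbounded. The set $\cC$ of admissible contracts is a non-empty set of $I$-valued random variables on $\Omega$, identified up to null sets, which is closed under convergence in probability.
\end{definition}

\begin{remark}\label{rem:G}
For $1\le k_0\le k$, we denote by $X'$ the first $k_0$ coordinates of $X$ and put $\cG:=\sigma(X')$. If $\cC$ consists of $\cG$-measurable variables, the remaining coordinates are the private signals of the agent. The set of all $I$-valued $\cG$-measurable variables is an admissible choice of $\cC$.
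\end{remark}

The utilities $U_a,U_p:I\times\Omega\times(0,\infty)\to\RR$ are Borel functions of $(z,x,m)$ which are continuous in $(z,m)$. We usually omit the argument $x$. For $i\in\{a,p\}$, the objectives are
\[
J_i(\xi,\alpha):=\EE\,U_i(\xi,M^\alpha)-C_i(\alpha),\qquad
C_i(\alpha):=\EE\Big[M^\alpha\int_0^Tc^i_t(\alpha_t)\,dt\Big].
\]
As in \cite{AN}, we assume that $\EE\,U_i(\xi,M^\alpha)$ is well defined, possibly infinite, on $\cC\times\cA$. We put $J_i:=-\infty$ if $C_i=\infty$. Given a reservation value $R_a\in\RR$, define
\begin{align*}
&V_a(\xi):=\sup_{\alpha\in\cA}J_a(\xi,\alpha),\qquad
\cP:=\{(\xi,\alpha)\in\cC\times\cA:\ J_a(\xi,\alpha)=V_a(\xi)\in[R_a,\infty)\},\\
&V_p:=\sup_{(\xi,\alpha)\in\cP}J_p(\xi,\alpha),\qquad
\cP_r:=\{(\xi,\alpha)\in\cP:\ J_p(\xi,\alpha)\ge-r\}.
\end{align*}
A pair in $\cP$ that attains $V_p$ is a \emph{solution}, and its first component is an \emph{optimal contract}. A sequence in $\cP$ along which $J_p\to V_p$ is \emph{maximizing}.

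The following assumption prevents a loss of mass or of value along maximizing sequences. It does not limit the oscillations of contracts.

\begin{ass}\label{ass:1}
The following conditions hold.
\begin{itemize}
\item[a)] Feasibility: $\cP_r\ne\emptyset$ for some $r$.
\item[b)] Integrability: for each $r$, as $(\xi,\alpha)$ ranges over $\cP_r$, the variables $U_a(\xi,M^\alpha)^+$ and $U_p(\xi,M^\alpha)^+$ are uniformly integrable, $\xi$ and $1/M^\alpha$ are bounded in probability, and $\EE[M^\alpha\log M^\alpha]$ is bounded.
\item[c)] Semicontinuity: $V_a$ is lower semicontinuous on $\cC$ for convergence in probability.
\end{itemize}
\end{ass}

In particular, $V_p$ is finite. By Fatou's lemma, (c) holds if $\{U_a(\xi,M^\alpha)^-\}_{\xi\in\cC}$ is uniformly integrable for each fixed $\alpha$.

\begin{remark}\label{rem:AN}
The model of \cite{AN} corresponds to $\lambda_t(\gamma)=\gamma$, $\Gamma_t=\{\gamma:b_t+A_t\gamma\le0\}$, $c^a=c^p=0$ and $I=\RR$. Suppose that Assumptions 1--3 of that paper hold and that $V_p>-\infty$ (otherwise every pair in $\cP$ is a solution). By \cite[Proposition 1]{AN}, the agent's optimal responses lie in the set $\mathcal U_0$ of \cite[Assumption 2]{AN}. Together with the pointwise boundedness of the contracts, this gives Assumption \ref{ass:1}.b. By the same proposition, $V_a$ is the supremum of the expected utilities under the elements of $\mathcal U_0$. Each of these is continuous in $\xi$ by Vitali's theorem, which gives Assumption \ref{ass:1}.c.
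\end{remark}

Let us also verify Assumption \ref{ass:1} in the standard \emph{limited-liability model}. In this model $\Gamma$ is a fixed compact set, $\lambda,c^a,c^p$ are bounded, $I=[0,\infty)$, and
\begin{equation}\label{eq:standard}
U_a(z,x,m)=m\,u(z),\qquad U_p(z,x,m)=m\,v(g(x)-z).
\end{equation}
Here $g\in L^2(\WW)$ is the principal's endowment, and $v:\RR\to\RR$ is concave and strictly increasing. The function $u$ is continuous and strictly increasing, with $u(0)=0$ and $u(z)/z\to0$ as $z\to\infty$. We assume feasibility. Since $\lambda$ is bounded, all moments of $M^\alpha$ and $1/M^\alpha$ are bounded uniformly in $\alpha$. We have $v(w)\le v(0)+\beta w$ for some $\beta>0$. Therefore $U_p^+$ is uniformly integrable and $\EE[M^\alpha\xi]$ is bounded on $\cP_r$; in particular, $\xi$ is bounded in probability there. For every $\varepsilon>0$ there is a constant $K$ with $u(z)\le\varepsilon z+K$, so $M^\alpha u(\xi)$ is uniformly integrable on $\cP_r$. Finally, (c) holds because $U_a\ge0$.

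\section{Relaxation of maximizing sequences}\label{se:relax}

Following \cite{AN}, we treat the density $M^\alpha$ as an additional coordinate and pass to the limit in distribution. We do the same with the payment. The resulting relaxed objects appear only in the proofs. Our tool is the Prohorov theorem for Young measures, together with the associated Fatou inequality (see \cite{Ba}).

\begin{lemma}\label{le:young}
Let $Y^n$ be random elements of a Polish space $S$, defined on $\Omega$, whose laws are tight. Then there exist a subsequence and a probability kernel $\mu$ from $\Omega$ to $S$ with the following property. If $f:\Omega\times S\to\RR$ is Borel and continuous in its second argument, and $\{f(X,Y^n)^+\}$ is uniformly integrable, then $\EE\int f^+d\mu<\infty$ and, along the subsequence,
\[
\limsup_{n\to\infty}\EE f(X,Y^n)\le\EE\int f(X,y)\,\mu(X;dy).
\]
\end{lemma}

We call $\mu$ a \emph{Young limit} of $Y^n$. If $\{f(X,Y^n)\}$ is uniformly integrable, the lemma applies to $\pm f$ and gives convergence. If a component of $Y^n$ converges in probability, the corresponding marginal of $\mu$ is the Dirac mass at its limit.

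\smallskip

The next lemma recovers a control from a limit of densities. For weak limits it uses the convexity condition that is customary in optimal control (see, e.g., \cite{HL}): for each time and path,
\begin{equation}\label{eq:roxin}
\{(\lambda_t(\gamma),y_a,y_p):\ \gamma\in\Gamma_t,\ y_a\ge c^a_t(\gamma),\ y_p\ge c^p_t(\gamma)\}\quad\text{is convex.}
\end{equation}
The proof relies on standard tools and is given in the Appendix. From now on, $M^n:=M^{\alpha^n}$.

\begin{lemma}\label{le:closure}
Let $\alpha^n\in\cA$ satisfy $\sup_n\EE[M^n\log M^n]<\infty$ and $C_i(\alpha^n)\to\ell_i<\infty$ for $i=a,p$, and let $M>0$ a.s. Assume that $M^n\to M$ in probability, or that \eqref{eq:roxin} holds and $M^n\to M$ weakly in $L^1$. Then there exists $\alpha\in\cA$ such that $M^\alpha=M$ and
\begin{equation}\label{eq:lex}
C_a(\alpha)<\ell_a,\qquad\text{or}\qquad C_a(\alpha)\le\ell_a\ \text{ and }\ C_p(\alpha)\le\ell_p.
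\end{equation}
\end{lemma}

Under Assumption \ref{ass:1}, a maximizing sequence $(\xi^n,\alpha^n)$ lies in some $\cP_r$, after finitely many terms are discarded. Hence the laws of $(\xi^n,M^n)$ are tight on $I\times(0,\infty)$, and $\{M^n\}$ is uniformly integrable. The costs are bounded, since
\[
C_a(\alpha^n)\le\EE\,U_a(\xi^n,M^n)^+-R_a,\qquad C_p(\alpha^n)\le\EE\,U_p(\xi^n,M^n)^++r.
\]
Whenever we pass to a subsequence, we may thus assume that $C_i(\alpha^n)\to\ell_i<\infty$. The following lemma gives a criterion for a limit to be a solution.

\begin{lemma}\label{le:verif}
Let Assumption \ref{ass:1} hold, and let $(\xi^n,\alpha^n)$ be a maximizing sequence with $C_i(\alpha^n)\to\ell_i$. Suppose that $(\xi,\alpha)\in\cC\times\cA$ satisfies \eqref{eq:lex}, that $V_a(\xi)\le\limsup_nV_a(\xi^n)$, and that
\begin{equation}\label{eq:usc}
\limsup_{n\to\infty}\EE\,U_i(\xi^n,M^n)\le\EE\,U_i(\xi,M^\alpha)
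\end{equation}
holds for $i=a$. Then, for $i=a$, the two sides of \eqref{eq:usc} are finite and equal. If \eqref{eq:usc} also holds for $i=p$, then $(\xi,\alpha)$ is a solution.
\end{lemma}

\begin{proof}
The number $\bar V:=\limsup_nV_a(\xi^n)$ belongs to $[R_a,\infty)$, and
\[
\bar V=\limsup_n\EE\,U_a(\xi^n,M^n)-\ell_a\le\EE\,U_a(\xi,M^\alpha)-C_a(\alpha)\le V_a(\xi)\le\bar V.
\]
All these inequalities are therefore equalities. This proves the first claim and shows that $(\xi,\alpha)\in\cP$ and $C_a(\alpha)=\ell_a$. Then \eqref{eq:lex} gives $C_p(\alpha)\le\ell_p$, and \eqref{eq:usc} for $i=p$ gives $J_p(\xi,\alpha)\ge V_p$.
\end{proof}

\subsection{Solution for contracts that are compact in probability}

Convergence of contracts does not by itself give strong convergence of the agent's responses. To work with weak limits, we need convexity. The following assumption is not used in Theorems \ref{th:generic} and \ref{th:free}.

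\begin{ass}\label{ass:2}
Condition \eqref{eq:roxin} holds. In addition, either $U_a$ is strictly concave in $m$, or both $U_a$ and $U_p$ are concave in $m$.
\end{ass}

\begin{theorem}\label{th:compact}
Let Assumptions \ref{ass:1} and \ref{ass:2} hold, and let $\cC$ be compact in probability. Then a solution exists, and the contracts of any maximizing sequence converge in probability, along a subsequence, to an optimal contract.
\end{theorem}

\begin{proof}
Take a maximizing sequence. Along a subsequence, $\xi^n\to\xi\in\cC$ in probability, the costs converge, and $(\xi^n,M^n)$ has a Young limit $\delta_\xi(dz)\mu(dm)$. Put $M:=\int m\,\mu(dm)$. This variable is positive because $\mu$ is carried by $(0,\infty)$. Applying Lemma \ref{le:young} to $\pm\eta(x)m$, with $\eta$ bounded, we see that $M^n\to M$ weakly in $L^1$. Lemma \ref{le:closure} yields $\alpha\in\cA$ with $M^\alpha=M$ and \eqref{eq:lex}. By Lemma \ref{le:young},
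\begin{equation}\label{eq:y1}
\limsup_n\EE\,U_i(\xi^n,M^n)\le\EE\int U_i(\xi,m)\,\mu(dm),\qquad i=a,p.
\end{equation}
Jensen's inequality now gives \eqref{eq:usc} for $i=a$. In view of Assumption \ref{ass:1}.c, Lemma \ref{le:verif} applies, and it remains to check \eqref{eq:usc} for $i=p$.

If $U_p$ is concave in $m$, this follows from \eqref{eq:y1} and Jensen's inequality. Otherwise $U_a$ is strictly concave. By the first claim of Lemma \ref{le:verif}, Jensen's inequality for $U_a$ is a.s.\ an equality. Hence $\mu=\delta_M$, and \eqref{eq:y1} is the required inequality.
\end{proof}

In the setting of Remark \ref{rem:AN}, Assumption \ref{ass:2} reduces to \cite[Assumption 3]{AN}, and (iii) implies compactness in probability by Ascoli's theorem. Thus Theorem \ref{th:compact} contains the existence result in the strong formulation that is obtained from \cite[Theorems 1 and 2]{AN}.

Compactness in probability is much weaker than (iii). To illustrate this, we consider monotone contracts, a restriction familiar from one-period models \cite{In}. They need not be continuous, and they include digital and barrier bonuses.

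\begin{proposition}\label{pr:mono}
Fix $t_0\in(0,T)$ and a compact interval $I$, and let $Y:=(X'_t)_{t\in[t_0,T]}$. The set of all contracts $f(Y)$, where $f$ is an $I$-valued Borel function that is nondecreasing for the pointwise order on paths, is compact in probability.
\end{proposition}

\begin{proof}
We may take $I=[0,1]$. The set is closed, because the pointwise upper limit of nondecreasing functions is nondecreasing. Let $\mathbf 1$ be the constant path with all coordinates equal to one, and put
\[
f_\eta(y):=\frac1\eta\int_0^\eta f(y+s\mathbf 1)\,ds,\qquad\eta>0.
\]
If $\|y-y'\|_\infty\le\delta$, then $f_\eta(y')\le f_\eta(y+\delta\mathbf 1)\le f_\eta(y)+\delta/\eta$. For fixed $\eta$, the functions $f_\eta$ are therefore uniformly bounded and uniformly Lipschitz. By Ascoli's theorem and the tightness of the law of $Y$, the family $\{f_\eta(Y)\}_f$ is totally bounded in $L^1$.

Next, $f\le f_\eta\le f(\cdot+\eta\mathbf 1)$. Hence $\|f_\eta(Y)-f(Y)\|_1$ is at most the total variation distance between the laws of $Y+\eta\mathbf 1$ and $Y$. This distance tends to zero with $\eta$, since $Y_{t_0}$ is a nondegenerate Gaussian vector independent of $Y-Y_{t_0}$. Thus $\{f(Y)\}_f$ is totally bounded in $L^1$.
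\end{proof}

\section{Solution to the problem without compactness}\label{se:main}

In this section $\cC$ is no longer compact. We first solve the problem for a generic objective of the principal. We then treat the unconstrained drift, and finally show that existence can fail.

\subsection{Solution for a generic objective of the principal}

We embed the principal's utility in a family indexed by $h\in C_b(\Omega)$, the space of bounded continuous functions with the supremum norm $\|\cdot\|$:
\[
U^h_p(z,x,m):=U_p(z,x,m)+\int_0^{h(x)}D(z,x,m,\theta)\,d\theta.
\]
Here $D$ is a Borel function, continuous in $(z,m)$. We require that for each $r>0$ there be $K_r>0$ such that, for all $(z,x,m)$ and $|\theta|,|\theta'|\le r$,
\begin{equation}\label{eq:D}
\begin{split}
&|D(z,x,m,\theta)|\le K_r(1+m),\\
&|D(z,x,m,\theta)-D(z,x,m,\theta')|\le K_r(1+m)|\theta-\theta'|.
\end{split}
\end{equation}
We refer to the problem with $U_p^h$ in place of $U_p$ as \emph{problem $h$}, and write $J^h_p$ and $V^h_p$ for its objective and value. The set $\cP$ does not depend on $h$. If $\|h\|\le r$, then $|U^h_p-U_p|\le rK_r(1+m)$. Hence every superlevel set of $J_p^h$ in $\cP$ is contained in a superlevel set of $J_p$, and problem $h$ inherits Assumption \ref{ass:1}.

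The next assumption offers two alternatives. The first is a single-crossing condition, which involves no convexity. The second is designed for a risk-neutral principal.

\begin{ass}\label{ass:3}
The bounds \eqref{eq:D} hold, together with one of the following conditions.
\begin{itemize}
\item[a)] $D$ is strictly increasing in $z$ and in $m$. For $m>m'$, the function $U_a(z,x,m)-U_a(z,x,m')$ is strictly increasing in $z$. For each $r$, the variables $U_a(\xi,M^{\alpha'})^-$, with $(\xi,\alpha),(\xi',\alpha')\in\cP_r$, are uniformly integrable.
\item[b)] $D=m$, the set $\cC$ is convex, $U_a$ is affine in $z$, and $U_p$ is concave in $z$. For each $r$, the variables $\xi M^\alpha$, with $(\xi,\alpha)\in\cP_r$, are uniformly integrable.
\end{itemize}
\end{ass}

Let us see what this means in the limited-liability model \eqref{eq:standard}.
\begin{itemize}
\item Suppose that $v$ is strictly concave and twice continuously differentiable, and that either $v',v''$ are bounded, or $g$ is bounded and $I$ is replaced by a compact subinterval. Then (a) holds with $D=m\,v'(g(x)+\theta-z)$, for \emph{every} closed set $\cC$. Problem $h$ is the original problem with the endowment $g+h$.
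\item Suppose that $v(w)=w$, that $u$ is concave and unbounded, and that $\cC$ consists of all nonnegative $\cG$-measurable contracts. If we use $u(\xi)$ as the contract variable, the utilities become $mz$ and $m(g(x)-u^{-1}(z))$, and (b) holds. Again, problem $h$ has the endowment $g+h$.
\item For any $v$, condition (a) holds with $D=m\,\vartheta(z)$, where $\vartheta$ is bounded, continuous, positive and strictly increasing. Here $h$ acts as a state-dependent subsidy of the payment.
\end{itemize}

A subset $N$ of a Banach space is called \emph{porous} if there exist $\kappa,t_0>0$ with the following property: for all $h\in N$ and $t\in(0,t_0)$, some ball of radius $\kappa t$, centered within distance $t$ of $h$, does not meet $N$. A countable union of porous sets is \emph{$\sigma$-porous}. Porous sets are nowhere dense, so the complement of a $\sigma$-porous set contains a dense $G_\delta$ set.

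Before stating the main theorem, we establish the convergence of the principal's marginal utilities. We allow the perturbations to depend only on $X'$ (see Remark \ref{rem:G}), which will be useful in Section \ref{se:broker}. Let $\cH\subset C_b(\Omega)$ be the space of bounded continuous functions of $X'$, and put
\[
G^h(\xi,\alpha):=\EE\big[D(\xi,X,M^\alpha,h)\,\big|\,\cG\big].
\]

\begin{lemma}\label{le:porous}
Let Assumption \ref{ass:1} and \eqref{eq:D} hold. For all $h\in\cH$ outside a $\sigma$-porous subset of $\cH$, and for every maximizing sequence $(\xi^n,\alpha^n)$ of problem $h$, the sequence $G^h(\xi^n,\alpha^n)$ converges in $L^1$.
\end{lemma}

\begin{proof}
Let $h,h'\in\cH$ have norms at most $r$, and let $(\xi,\alpha)\in\cP$. Since $\EE[1+M^\alpha]=2$, the bounds \eqref{eq:D} give $\|G^h(\xi,\alpha)\|_1\le2K_r$ and
\begin{equation}\label{eq:taylor}
J^{h'}_p(\xi,\alpha)\ge J^h_p(\xi,\alpha)+\EE[G^h(\xi,\alpha)(h'-h)]-K_r\|h'-h\|^2.
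\end{equation}

Let $N$ be the set of $h\in\cH$ for which the conclusion fails. For each $h\in N$, fix a maximizing sequence along which $G^h_n:=G^h(\xi^n,\alpha^n)$ does not converge in $L^1$. The sequence $G_n^h$ is uniformly integrable, because $M^n$ is. By the Dunford--Pettis theorem, a subsequence converges weakly to some $\bar G^h\in L^1(\cG)$. Passing to the limit in \eqref{eq:taylor}, we obtain $\|\bar G^h\|_1\le 2K_r$ and
\begin{equation}\label{eq:subgrad}
V^{h'}_p\ge V^h_p+\EE[\bar G^h(h'-h)]-K_r\|h'-h\|^2,\qquad h\in N,\quad\|h\|,\|h'\|\le r.
\end{equation}

For an integer $r\ge1$, a rational $\varepsilon>0$, and $q$ in a countable dense subset of $L^1(\cG)$, define
\[
N_{r,\varepsilon,q}:=\big\{h\in N:\ \|h\|\le r,\ \ \|\bar G^h-q\|_1\le\varepsilon,\ \ \limsup_n\|G^h_n-q\|_1>4\varepsilon\big\}.
\]
These sets cover $N$. Indeed, given $h\in N$, we first choose $\varepsilon$ with $\limsup_n\|G^h_n-\bar G^h\|_1>5\varepsilon$, and then $q$ within distance $\varepsilon$ of $\bar G^h$. We show that $N_{r,\varepsilon,q}$ is porous, with
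\[
\kappa:=\frac{\varepsilon}{2(4K_r+\varepsilon)},\qquad t_0:=\frac{\varepsilon}{16K_r}.
\]

Fix $h\in N_{r,\varepsilon,q}$ and $t\in(0,t_0)$. Choose $n$ such that $J^h_p(\xi^n,\alpha^n)\ge V^h_p-\varepsilon t$ and $\|G^h_n-q\|_1>4\varepsilon$. The norm of a finite signed measure on a metric space is the supremum of its integrals over the unit ball of bounded continuous functions. Hence there is $f\in\cH$ with $\|f\|\le1$ and $\EE[(G^h_n-q)f]>4\varepsilon$.

Suppose that some $h'\in N_{r,\varepsilon,q}$ satisfies $\|h'-h-tf\|\le\kappa t$. Then $\|h'-h\|\le2t$. We apply \eqref{eq:taylor}, and then \eqref{eq:subgrad} with $h$ and $h'$ interchanged:
\begin{align*}
V^{h'}_p&\ge V^h_p-\varepsilon t+\EE[G^h_n(h'-h)]-4K_rt^2,\\
V^{h}_p&\ge V^{h'}_p-\EE[q(h'-h)]-2\varepsilon t-4K_rt^2.
\end{align*}
Adding these inequalities gives
\[
\EE[(G^h_n-q)(h'-h)]\le3\varepsilon t+8K_rt^2\le\tfrac72\varepsilon t.
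\]
On the other hand, $\|G^h_n-q\|_1\le4K_r+\varepsilon$, and so
\[
\EE[(G^h_n-q)(h'-h)]>4\varepsilon t-(4K_r+\varepsilon)\kappa t=\tfrac72\varepsilon t.
\]
This contradiction shows that the ball of radius $\kappa t$ around $h+tf$ does not meet $N_{r,\varepsilon,q}$.
\end{proof}

We can now state the main result of the paper.

\begin{theorem}\label{th:generic}
Let Assumptions \ref{ass:1} and \ref{ass:3} hold. There is a $\sigma$-porous set $N\subset C_b(\Omega)$ such that, for every $h\notin N$, problem $h$ has a solution $(\xi^*,\alpha^*)$, and every maximizing sequence satisfies $M^n\to M^{\alpha^*}$ in $L^1$. Under Assumption \ref{ass:3}.a, every maximizing sequence also satisfies $\xi^n\to\xi^*$ in probability; in particular, the optimal contract is unique.
\end{theorem}

\begin{proof}
Let $N$ be the set given by Lemma \ref{le:porous} for $k_0=k$. Fix $h\notin N$ and a maximizing sequence $(\xi^n,\alpha^n)$ of problem $h$, which we may assume to lie in some $\cP_r$. Then
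\begin{equation}\label{eq:cauchy}
D(\xi^n,X,M^n,h)\quad\text{converges in }L^1.
\end{equation}

\emph{Case (a).} We claim that $(\xi^n,M^n)$ is Cauchy in probability. If it is not, there are $\varepsilon>0$ and indices $n_j,n'_j\to\infty$ such that
\begin{equation}\label{eq:far}
\EE\big[1\wedge\big(|\xi^{n_j}-\xi^{n'_j}|+|M^{n_j}-M^{n'_j}|\big)\big]\ge\varepsilon.
\end{equation}
Let $\mu(dz,dm,dz',dm')$ be a Young limit of $Y^j:=(\xi^{n_j},M^{n_j},\xi^{n'_j},M^{n'_j})$. Apply Lemma \ref{le:young} to the function $-\big(1\wedge|D(z,x,m,h(x))-D(z',x,m',h(x))|\big)$. By \eqref{eq:cauchy},
\[
D(z,x,m,h(x))=D(z',x,m',h(x)),\qquad\WW\otimes\mu\text{-a.e.}
\]
As $D$ is strictly increasing in both $z$ and $m$, it follows that
\begin{equation}\label{eq:dich}
(z,m)=(z',m')\quad\text{or}\quad(z-z')(m-m')<0,\qquad\WW\otimes\mu\text{-a.e.}
\end{equation}

Next we use the agent's optimality. Define
\[
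\Delta(z,m,z',m'):=U_a(z,m)-U_a(z,m')+U_a(z',m')-U_a(z',m).
\]
This function vanishes in the first case of \eqref{eq:dich}. By Assumption \ref{ass:3}.a, it is strictly negative in the second. We have
\[
J_a(\xi^{n_j},\alpha^{n_j})\ge J_a(\xi^{n_j},\alpha^{n'_j}),\qquad
J_a(\xi^{n'_j},\alpha^{n'_j})\ge J_a(\xi^{n'_j},\alpha^{n_j}).
\]
All four terms are finite, by the integrability condition in Assumption \ref{ass:3}.a. When the two inequalities are added, the costs cancel, and we obtain $\EE\Delta(Y^j)\ge0$. By Assumptions \ref{ass:1}.b and \ref{ass:3}.a, the variables $\Delta(Y^j)^+$ are uniformly integrable. Lemma \ref{le:young} then gives $\EE\int\Delta\,d\mu\ge0$. Hence the second case of \eqref{eq:dich} has measure zero. Applying Lemma \ref{le:young} to $1\wedge(|z-z'|+|m-m'|)$, we get a contradiction with \eqref{eq:far}. This proves the claim.

Let $(\xi^*,M^*)$ be the limit of $(\xi^n,M^n)$. Then $\xi^*\in\cC$, and $M^*>0$ because $1/M^n$ is bounded in probability. By uniform integrability, $M^n\to M^*$ in $L^1$. Pass to a subsequence along which the costs converge and a Young limit of $(\xi^n,M^n)$ exists. Lemma \ref{le:closure} yields $\alpha^*\in\cA$ with $M^{\alpha^*}=M^*$ and \eqref{eq:lex}. The Young limit is $\delta_{(\xi^*,M^*)}$, so Lemma \ref{le:young} gives \eqref{eq:usc} for both $U_a$ and $U_p^h$. By Assumption \ref{ass:1}.c and Lemma \ref{le:verif}, $(\xi^*,\alpha^*)$ solves problem $h$.

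\smallskip

\emph{Case (b).} Here \eqref{eq:cauchy} says that $M^n\to M^*$ in $L^1$, and $M^*>0$ as before. Pass to a subsequence along which this convergence is almost sure, the costs converge, and $(\xi^n,M^n)$ has a Young limit $\mu(dz)\delta_{M^*}(dm)$. Lemma \ref{le:closure} yields $\alpha^*\in\cA$ with $M^{\alpha^*}=M^*$ and \eqref{eq:lex}.

The variable $w:=\inf_nM^n$ is a.s.\ positive, and $\{w\xi^n\}$ is uniformly integrable. By Lemma \ref{le:young}, the barycenter $\xi^*:=\int z\,\mu(dz)$ is well defined, and $w\xi^n\to w\xi^*$ weakly in $L^1$. By Mazur's lemma, there are finite convex combinations $\bar\xi^n$ of $\{\xi^j\}_{j\ge n}$ such that $w\bar\xi^n\to w\xi^*$ in $L^1$. Then $\bar\xi^n\in\cC$ and $\bar\xi^n\to\xi^*$ in probability, so $\xi^*\in\cC$.

Since $U_a$ is affine in $z$, we have $V_a(\bar\xi^n)\le\sup_{j\ge n}V_a(\xi^j)$. Assumption \ref{ass:1}.c then yields $V_a(\xi^*)\le\limsup_nV_a(\xi^n)$. Both $U_a$ and $U^h_p=U_p+mh$ are concave in $z$, so Lemma \ref{le:young} and Jensen's inequality give \eqref{eq:usc} for both. By Lemma \ref{le:verif}, $(\xi^*,\alpha^*)$ solves problem $h$.

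\smallskip

Finally, two maximizing sequences can be interlaced into one. Therefore $M^*$, and in case (a) also $\xi^*$, does not depend on the sequence. Uniqueness follows by considering constant sequences.
\end{proof}

\subsection{Solution for an unconstrained drift}

If the drift is unconstrained, the agent's optimality reduces to a pointwise condition with one Lagrange multiplier, as in the problem of Aumann and Perles \cite{AP}. For quadratic costs, a pointwise condition of this kind is used in \cite{CWZ}. It allows us to remove the randomization from a Young limit. We use the following form of the Dvoretzky--Wald--Wolfowitz theorem, also known as Lyapunov's theorem for Young measures (see \cite{Ba}, \cite{FP}).

\begin{lemma}\label{le:dww}
Let $\mu$ be a probability kernel from an atomless probability space $(E,\mathcal E,P)$ to a Polish space $S$. Let $f_1,\dots,f_J:E\times S\to[0,\infty]$ be jointly measurable and $P\otimes\mu$-integrable. Then there is a measurable $s:E\to S$ such that $\int f_j(x,s(x))\,P(dx)=\int f_j\,d(P\otimes\mu)$ for all $j$.
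\end{lemma}

\begin{theorem}\label{th:free}
Let $\Gamma_t=\RR^k$, $\lambda_t(\gamma)=\gamma$ and $c^a=c^p=0$, and let $\cC$ be the set of all $I$-valued $\cG$-measurable random variables. Under Assumption \ref{ass:1}, a solution exists.
\end{theorem}

\begin{proof}
By martingale representation (see Step 1 in the Appendix), the admissible densities are exactly the positive variables $M$ with $\EE M=1$ and $\EE[M\log M]<\infty$. Take a maximizing sequence in some $\cP_r$. We first show that there are numbers $s_n$ such that, a.s.,
\begin{equation}\label{eq:mult}
U_a(\xi^n,m')-U_a(\xi^n,M^n)\le s_n(m'-M^n)\quad\text{for all }m'>0.
\end{equation}
Fix $n$ and consider the quotients $(U_a(\xi^n,m')-U_a(\xi^n,M^n))/(m'-M^n)$. Let $s^+$ be their supremum over rational $m'>M^n$, and $s^-$ their infimum over rational $m'\in(0,M^n)$. As $s^+>-\infty$ and $s^-<\infty$, it suffices to show that $\operatorname{ess\,sup}s^+\le\operatorname{ess\,inf}s^-$. If this fails, there are $s\in\RR$, rationals $m_1,m_2>0$, and non-null events $B_1\subset\{M^n<m_1\}$ and $B_2\subset\{M^n>m_2\}$, such that
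\[
U_a(\xi^n,m_j)-U_a(\xi^n,M^n)>s(m_j-M^n)\quad\text{on }B_j,\quad j=1,2.
\]
Since $\WW$ is atomless, we can shrink these events so that they are disjoint, non-null, and satisfy $\sum_j\EE[(m_j-M^n)\mathbf 1_{B_j}]=0$. Replacing $M^n$ by $m_j$ on $B_j$ gives an admissible density that is strictly better for the agent. This contradiction proves \eqref{eq:mult}.

Choose $\delta\in(0,1)$ such that the events $\{2\delta\le M^n\le1/\delta\}$ have probability at least $1/2$. On these events, \eqref{eq:mult} with $m'=\delta$ and $m'=2/\delta$ gives
\[
\delta|s_n|\le|U_a(\xi^n,M^n)|+|U_a(\xi^n,\delta)|+|U_a(\xi^n,2/\delta)|.
\]
The right hand side is bounded in probability, by tightness and the continuity of $U_a$. Hence $(s_n)$ is bounded. Along a subsequence, $s_n\to s$ and $(\xi^n,M^n)$ has a Young limit $\mu$. For rational $m'>0$, apply Lemma \ref{le:young} to
\[
-\Big(1\wedge\big(U_a(z,m')-U_a(z,m)-s(m'-m)\big)^+\Big).
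\]
By \eqref{eq:mult}, we find that $\WW\otimes\mu$ is carried by the Borel set
\[
\Sigma:=\{(x,z,m):\ U_a(z,x,m')-U_a(z,x,m)\le s(m'-m)\ \text{ for all }m'>0\}.
\]
Lemma \ref{le:young} also shows that the functions
\begin{equation}\label{eq:list}
m,\quad(m\log m)^+,\quad U_a^+,\quad U_a^-,\quad U_p^+,\quad U_p^-,\quad\mathbf 1_{\Sigma^c}
\end{equation}
are $\WW\otimes\mu$-integrable, with $\EE\int m\,d\mu=1$, $\EE\int U_a\,d\mu\ge R_a$ and $\EE\int U_p\,d\mu\ge V_p$.

For $\varphi\in C_b(I)$, the variable $\int\varphi(z)\,d\mu$ is the weak limit of $\varphi(\xi^n)$, so it has a $\cG$-measurable version. We can therefore disintegrate
\[
\mu(x;dz,dm)=\mu_1(x';dz)\,\mu_2(x,z;dm),
\]
where $x=(x',x'')$ is split into the first $k_0$ and the remaining coordinates. Integrate each function in \eqref{eq:list} against $\mu_2(x,z;dm)$ and against the Wiener measure in $x''$. This gives functions of $(x',z)$. Apply Lemma \ref{le:dww} to them and to $\mu_1$, on the space of paths $x'$, to obtain a contract $\xi=\xi(x')\in\cC$. Then apply the lemma on $\Omega$, to the kernel $\mu_2(x,\xi(x');dm)$ and to the functions \eqref{eq:list} evaluated at $z=\xi(x')$. We obtain a variable $M>0$ such that each function in \eqref{eq:list} has the same integral under the law of $(X,\xi,M)$ as under $\WW\otimes\mu$.

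In particular, $M$ is an admissible density and $(X,\xi,M)\in\Sigma$ a.s. For any admissible density $M'$ we thus have $U_a(\xi,M')\le U_a(\xi,M)+s(M'-M)$. Taking expectations shows that $M$ is an optimal response to $\xi$. Finally, $\EE\,U_a(\xi,M)\in[R_a,\infty)$ and $\EE\,U_p(\xi,M)\ge V_p$.
\end{proof}

\subsection{Non-existence of a solution}

We now show that compactness in probability cannot be weakened in Theorem \ref{th:compact}, that $N$ can be non-empty in Theorem \ref{th:generic}, and that Theorem \ref{th:free} does not extend to linear constraints on the drift. The construction starts from an arbitrary closed non-compact set of $[0,1]$-valued functionals of a Brownian path. It adds two earlier periods, in which the agent receives a private signal and then acts on it.

\begin{proposition}\label{pr:counter}
Let $T=3$, $I=[0,1]$ and $Y:=(X_{2+t}-X_2)_{t\in[0,1]}$. Let $\cC$ be any set of $\sigma(Y)$-measurable contracts that is closed but not compact in probability. Then there is a model with continuous utilities which satisfies (i), (ii) and Assumptions \ref{ass:1}, \ref{ass:2}, \ref{ass:3}.a, and which has no solution.
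\end{proposition}

\begin{proof}
Take $\xi^n\in\cC$ with no subsequence that converges in probability. We may assume that the laws of $(\xi^n,Y)$ converge weakly to some $\rho$. Then $\rho$ is not the law of $(\xi,Y)$ for any $\xi\in\cC$. Otherwise $\EE|\xi^n-f(Y)|\to\EE|\xi-f(Y)|$ for all bounded continuous $f$, and choosing $f(Y)$ close to $\xi$ in $L^1$ would give $\xi^n\to\xi$.

Choose continuous functions $\varphi_j(z,y)\in[-1,1]$, $j\ge1$, which are $\frac12$-Lipschitz in $z$, such that $\rho$ is the only probability measure under which all of them have mean zero. They are obtained by centering and rescaling a countable measure-determining family of bounded Lipschitz functions. We may take $\varphi_1=(e^z-\bar e)/(2e)$, where $\bar e:=\int e^z\,d\rho$. Let $\chi_j:\RR\to[0,1]$ be continuous, positive on $(j,j+1)$ and zero elsewhere. Using the first coordinate $X^1$ of $X$, put $S:=X^1_1$ and $\psi:=\tanh(X^1_2-X^1_1)$.

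The model has $\lambda_t(\gamma)=\gamma$, zero running costs and $R_a=0$. We set $\Gamma_t:=\{\gamma:\operatorname{dist}(t,[1,2])\,\gamma=0\}$, so the drift is free on $[1,2]$ and zero elsewhere. With a constant $K$ to be chosen,
\[
U_a:=m\Big(z+\psi\sum_j\chi_j(S)\varphi_j(z,Y)\Big)-m\log m,\qquad U_p:=-me^z-K|m-1|.
\]
The admissible densities are the positive $\cF_2$-measurable variables $M$ with $\EE[M\,|\,\cF_1]=1$ and $\EE[M\log M]<\infty$. For $\xi\in\cC$, define
\[
t_j:=\EE\varphi_j(\xi,Y),\quad\Theta:=\sum_jt_j\chi_j(S),\quad\Lambda(t):=\log\EE e^{t\psi},\quad M^\xi:=e^{\Theta\psi-\Lambda(\Theta)}.
\]
Then $|\Theta|\le1$, and $M^\xi$ is an admissible density with values in $[e^{-2},e^2]$. Since $(\xi,Y)$ is independent of $\cF_2$, the agent's objective at an admissible density $M$ equals
\[
\EE\xi+\EE[M\Theta\psi]-\EE[M\log M]=\EE\xi+\EE\Lambda(\Theta)-\EE[M\log(M/M^\xi)].
\]
Thus $M^\xi$ is the unique optimal density, and $V_a(\xi)=\EE\xi+\EE\Lambda(\Theta)$. This value is continuous in $\xi$, and it is nonnegative because $\EE\psi=0$. Assumption \ref{ass:1} follows. Assumption \ref{ass:2} holds because $\Gamma_t$ is convex and $U_a$ is strictly concave in $m$. The bracket in $U_a$ is strictly increasing in $z$, so Assumption \ref{ass:3}.a holds with $D=me^{z-\theta}$.

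Let $c:=\min_{[-1,1]}\Lambda''>0$ and $p_j:=\EE\chi_j(S)>0$. As $|\psi|\le1$ and $\Lambda'(0)=0$,
\[
\EE|M^\xi-1|\ge\EE\big|\EE[(M^\xi-1)\psi\,|\,S]\big|=\EE|\Lambda'(\Theta)|\ge c\sum_jp_j|t_j|.
\]
Take $K>2e/(cp_1)$. The principal's objective at $\xi$ is
\[
-\bar e-2e\,t_1-K\,\EE|M^\xi-1|\le-\bar e+2e|t_1|-Kc\sum_jp_j|t_j|<-\bar e,
\]
since some $t_j$ is nonzero. Along $\xi^n$, every $t_j$ tends to zero, so the objective tends to $-\bar e$ by bounded convergence. Hence $V_p=-\bar e$, and this value is not attained.
\end{proof}

\section{Optimal brokerage fee for a privately informed client}\label{se:broker}

We turn to the model of \cite[Section 5]{AN}. The client chooses a progressively measurable trading rate $\pi$ with values in a compact interval $[L,U]$. Under the associated measure $\QQ^\pi$, with expectation $\EE^\pi$, the price $P$ and the inventory $Z$ satisfy
\[
dP_t=W_t\,dt+\sigma\,d\tilde B^\pi_t,\qquad dZ_t=\pi_t\,dt+\epsilon\,d\hat B^\pi_t.
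\]
Here $\sigma,\epsilon>0$, the processes $\tilde B^\pi,\hat B^\pi,W$ are independent Brownian motions, and all processes start from zero. The signal $W$ is private: the fee $F$ must be measurable with respect to $\cG=\sigma(P,Z)$. With $\phi_a>0$ and $\phi_p\ge0$, the objectives of the client and of the broker are
\[
J_a=\EE^\pi\Big[\int_0^TZ_t\,dP_t-F-\phi_a\int_0^T\pi_t^2dt\Big],\qquad
J_p=\EE^\pi\Big[F-\phi_p\int_0^T\pi_t^2dt\Big].
\]
Put $\zeta:=\int_0^TZ_tW_t\,dt$. The model fits into Section \ref{se:strong}, with $X=(P/\sigma,Z/\epsilon,W)$, $k_0=2$, $\xi=-F$, and
\begin{align*}
&\Gamma_t=[L,U],\qquad\lambda_t(\gamma)=(W_t/\sigma,\gamma/\epsilon,0),\qquad c^i_t(\gamma)=\phi_i\gamma^2,\\
&U_a=m(z+\zeta),\qquad U_p=-mz.
\end{align*}

Although the broker does not see the signal, she does see the realized profit $\int_0^TZ_t\,dP_t$. This lets her use the classical device of making the agent's objective proportional to the total surplus. Put $\Phi:=\phi_a+\phi_p$ and
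\[
\pi^*_t:=L\vee\Big(\frac{(T-t)W_t}{2\Phi}\wedge U\Big),\qquad
S^*:=\EE\int_0^T\big((T-t)W_t\pi^*_t-\Phi(\pi^*_t)^2\big)dt.
\]

\begin{theorem}\label{th:broker}
The following holds in the brokerage model.
\begin{itemize}
\item[a)] Among all $\cG$-measurable fees that are integrable under every $\QQ^\pi$, the fee
\[
F^*:=\frac{\phi_p}{\Phi}\int_0^TZ_t\,dP_t+\frac{\phi_a}{\Phi}S^*-R_a
\]
is optimal. The client's unique optimal response is $\pi^*$, and $V_p=S^*-R_a$. This value would not increase if fees could depend on $W$.
\item[b)] Let the admissible fees form a uniformly bounded set of $\cG$-measurable variables which is closed in probability, and let $\cP\ne\emptyset$. If this set is compact in probability, an optimal fee exists. If it is convex, an optimal fee exists for the broker's objective $J_p+\EE^\pi h$, for all bounded continuous functions $h$ of $(P,Z)$ outside a $\sigma$-porous set.
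\end{itemize}
\end{theorem}

\begin{proof}
(a) It\^o's formula gives $\EE^\pi[Z_tW_t]=\EE^\pi\int_0^t\pi_sW_s\,ds$, and therefore
\[
\EE^\pi\int_0^TZ_t\,dP_t=\EE^\pi\zeta=\EE^\pi\int_0^T(T-t)W_t\pi_t\,dt.
\]
For every integrable fee, whether or not it depends on $W$, we obtain
\[
J_a+J_p=S(\pi):=\EE^\pi\int_0^T\big((T-t)W_t\pi_t-\Phi\pi_t^2\big)dt.
\]
The integrand has the unique maximizer $\pi^*_t$, and the law of $W$ is the same under all $\QQ^\pi$. Hence $S(\pi)\le S^*$, with equality if and only if $\pi=\pi^*$ a.e. In particular, $J_a\ge R_a$ implies $J_p\le S^*-R_a$.

The fee $F^*$ has a $\cG$-measurable version, because the stochastic integral is a limit in probability of Riemann sums. It is square integrable under every $\QQ^\pi$. Under this fee,
\[
J_a=R_a+\frac{\phi_a}{\Phi}\big(S(\pi)-S^*\big).
\]
The client therefore chooses $\pi^*$ and obtains $R_a$, and the broker obtains $S^*-R_a$.

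\smallskip

(b) We first verify Assumptions \ref{ass:1} and \ref{ass:2}. Feasibility holds because $\cP\neq\emptyset$ and $J_p$ is bounded. Since $\pi$ is bounded and $W$ is a Brownian motion under all the measures involved, the quantities
\[
\EE[M^\pi\log M^\pi]=\frac12\EE^\pi\int_0^T\Big(\frac{W_t^2}{\sigma^2}+\frac{\pi_t^2}{\epsilon^2}\Big)dt,\qquad\EE|\log M^\pi|,\qquad\EE^\pi\zeta^2
\]
are bounded uniformly in $\pi$. For any event $B$, we have $\EE[M^\pi|\zeta|\mathbf 1_B]^2\le\EE^\pi[\zeta^2]\,\EE[M^\pi\mathbf 1_B]$, so $\{M^\pi\zeta\}$ is uniformly integrable. As the fees are uniformly bounded, Assumption \ref{ass:1} follows. Assumption \ref{ass:2} holds because $\lambda_t$ is affine, the costs are convex and the utilities are linear in $m$. The compact case now follows from Theorem \ref{th:compact}.

In the convex case, we apply Lemma \ref{le:porous} with $D=m$ and $k_0=2$. Fix $h$ outside the exceptional set and a maximizing sequence of problem $h$. Then $\EE[M^n\,|\,\cG]$ converges in $L^1$. Along a subsequence, the costs converge, $M^n$ has a Young limit with barycenter $M>0$, and $\xi^n\to\xi$ in the weak$^*$ topology of $L^\infty$. By Mazur's lemma, $\xi\in\cC$. By Lemma \ref{le:young}, $M^n\to M$ weakly in $L^1$ and $\EE[M^n\zeta]\to\EE[M\zeta]$. The strong limit of $\EE[M^n\,|\,\cG]$ must then be $\EE[M\,|\,\cG]$, and so
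\[
\EE[M^n\xi^n]=\EE\big[\EE[M^n\,|\,\cG]\,\xi^n\big]\to\EE[M\xi].
\]
Lemma \ref{le:closure} yields a control with the density $M$ that satisfies \eqref{eq:lex}. The above limits give \eqref{eq:usc} for both $U_a$ and $U_p^h$. Finally, $V_a(\xi)\le\liminf_nV_a(\xi^n)$, because $V_a$ is a supremum of weak$^*$ continuous functions. Lemma \ref{le:verif} completes the proof.
\end{proof}

The share $\phi_p/(\phi_a+\phi_p)$ in $F^*$ does not depend on the volatilities or on the trading limits. Part (b) applies, for example, to the monotone fees of Proposition \ref{pr:mono}, and, in its generic form, to the set of all $\cG$-measurable fees between a given floor and cap.

\section{Appendix}

\emph{Proof of Lemma \ref{le:closure}.} In Steps 1 and 2 we assume that $M^n\to M$ in probability.

\smallskip

\emph{Step 1: convergence of the drifts.} The entropy bound makes $\{M^n\}$ uniformly integrable, so $M^n\to M$ in $L^1$ and $\EE M=1$. By Fatou's lemma, $\EE[M\log M]<\infty$. The martingale $M_t:=\EE[M\,|\,\cF_t]$ is continuous and strictly positive on $[0,T]$. By the martingale representation theorem, $dM_t=M_t\nu_t^\top dX_t$ for a progressively measurable $\nu$ with $\int_0^T|\nu_t|^2dt<\infty$ a.s. Thus $M$ is the stochastic exponential of $\int\nu^\top dX$ at time $T$ (cf.\ \cite[Lemma 1]{AN}).

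Put $M^n_t:=\EE[M^n\,|\,\cF_t]$, $\nu^n_t:=\lambda_t(\alpha^n_t)$ and $R^n_t:=M^n_t-M_t$. By Doob's inequality, $\sup_t|R^n_t|\to0$ in probability. Stopping $R^n$ when $|R^n|$ reaches $\delta$, we obtain, for all $\delta,\eta>0$,
\[
\WW(\langle R^n\rangle_T>\eta)\le\WW\big(\sup_t|R^n_t|\ge\delta\big)+\delta^2/\eta.
\]
Hence $\langle R^n\rangle_T=\int_0^T|M^n_t\nu^n_t-M_t\nu_t|^2dt\to0$ in probability. Along a subsequence, therefore, $\sup_t|R^n_t|\to0$ a.s.\ and $\nu^n\to\nu$ holds $dt\otimes\WW$-a.e.

\smallskip

\emph{Step 2: selection of a control.} For a.e.\ time and path, the sequence $\lambda_t(\alpha^n_t)$ is bounded, so $\alpha^n_t$ stays in a compact subset of $\Gamma_t$. Put $\underline c_t:=\liminf_nc^a_t(\alpha^n_t)$. The set
\[
\{\gamma\in\Gamma_t:\ \lambda_t(\gamma)=\nu_t,\ c^a_t(\gamma)\le\underline c_t\}
\]
is a.e.\ non-empty: it contains every cluster point of $\alpha^n_t$ along a subsequence that realizes the lower limit. Its graph is measurable. By Aumann's measurable selection theorem \cite{Au}, it has a progressively measurable a.e.\ selection $\alpha'$. Then $\alpha'\in\cA$ and $M^{\alpha'}=M$. By Fatou's lemma,
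\[
C_a(\alpha')\le\EE\int_0^TM\,\underline c_t\,dt\le\ell_a.
\]
If $C_a(\alpha')<\ell_a$, we take $\alpha:=\alpha'$.

Otherwise, consider the nonnegative functions $f_n:=M^nc^a(\alpha^n)$ and $f:=M\underline c=\liminf_nf_n$ on $[0,T]\times\Omega$. The integrals of $f_n$ converge to $\ell_a$, which is now the integral of $f$. By dominated convergence, $(f-f_n)^+\to0$ in $L^1(dt\otimes\WW)$, and hence $f_n\to f$ in this space. Along a further subsequence, $c^a_t(\alpha^n_t)\to\underline c_t$ a.e. With the lower limit taken along this subsequence, the set
\[
\{\gamma\in\Gamma_t:\ \lambda_t(\gamma)=\nu_t,\ c^a_t(\gamma)\le\underline c_t,\ c^p_t(\gamma)\le\liminf_nc^p_t(\alpha^n_t)\}
\]
is a.e.\ non-empty, by the same cluster point argument. Let $\alpha$ be a progressively measurable a.e.\ selection. Then $M^\alpha=M$, and Fatou's lemma gives $C_i(\alpha)\le\ell_i$ for $i=a,p$.

\smallskip

\emph{Step 3: weak convergence.} Assume now that \eqref{eq:roxin} holds and that $M^n\to M$ weakly in $L^1$. Consider a finite convex combination $\bar M=\sum_j\beta_jM^j$. The associated martingale satisfies $d\bar M_t=\bar M_t\bar\nu_t^\top dX_t$, where
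\[
\bar\nu_t=\sum_jw^j_t\,\lambda_t(\alpha^j_t),\qquad w^j_t:=\beta_jM^j_t/\bar M_t,\qquad\sum_jw^j_t=1.
\]
By \eqref{eq:roxin} and measurable selection, there is a progressively measurable $\bar\alpha$ such that, a.e., $\bar\alpha_t\in\Gamma_t$, $\lambda_t(\bar\alpha_t)=\bar\nu_t$ and $c^i_t(\bar\alpha_t)\le\sum_jw^j_tc^i_t(\alpha^j_t)$ for $i=a,p$. Since $m\log m$ is convex, $\bar M$ obeys the same entropy bound as the $M^j$. Thus $\bar\alpha\in\cA$, $M^{\bar\alpha}=\bar M$, and
\[
C_i(\bar\alpha)=\EE\int_0^T\bar M_t\,c^i_t(\bar\alpha_t)\,dt\le\sum_j\beta_jC_i(\alpha^j),\qquad i=a,p.
\]
By Mazur's lemma, there are convex combinations $\bar M^n$ of $\{M^j\}_{j\ge n}$ that converge to $M$ in $L^1$. Along a subsequence, the costs of the corresponding controls converge to some $\bar\ell_i\le\ell_i$. Steps 1 and 2 give a control with the density $M$ that satisfies \eqref{eq:lex} with $(\bar\ell_a,\bar\ell_p)$, and hence with $(\ell_a,\ell_p)$.
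\qed

\end{document}
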